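# A Short Proof of Asymptotic Efficiency for Matrix-Variate Regressions and Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression with matrix-valued responses can be fitted as an unstructured vector model, a bilinear model or an envelope model. Ding and Cook (2016) showed that the three maximum likelihood estimators are asymptotically normal, and that each is at least as efficient as the one before it. Their argument rests on the general theory of overparameterized models. In this article, we give a short, self-contained proof. Explicit formulas recover the model parameters from the coefficient and covariance matrices, after which the result follows from the theorem of Pythagoras. The proof also gives the existence and consistency of the estimators, and it extends to non-normal errors.

**Key Words:** Asymptotic efficiency; Kronecker product; Krylov subspace; reducing subspace.

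## 1 Introduction

Responses recorded at several times and locations form matrices, and an unstructured regression for them has a great many parameters. Ding and Cook (2016) reduced that number in two stages. They imposed Kronecker structure on the coefficients and the error covariance, and then applied the envelopes of Cook et al. (2010) to the rows and the columns. Their main theoretical result, stated in their Propositions 1 and 2, gives the limiting distribution of the maximum likelihood estimator (MLE) at each stage and shows that neither stage increases the asymptotic variance.

The difficulty is that the natural parameters of these models are not identifiable. Ding and Cook dealt with it through Proposition 4.1 of Shapiro (1986), which remains the standard tool for envelope models (e.g., Cook et al., 2013; Ma et al., 2021; Osumi et al., 2026). That proposition requires a regular parameter point: the Jacobian must have locally constant rank, and a neighborhood of the true parameter must cover the model locally. Its proof removes redundant parameters by the rank theorem and differentiates the estimator by the implicit function theorem. In a related line of work, Chernoff (1954), Self and Liang (1987) and Geyer (1994) studied constrained likelihood through projections onto tangent cones, leaving the cone to be identified in each application. McCormack and Hoff (2023) obtained the projection for Kronecker covariances from the geometry of curved exponential families, without regression or envelope structure.

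In this article, we replace the general theory by explicit inverses of the two parameterizations. The key observation is that a basis of the true envelope is a polynomial in the true coefficient and covariance matrices, and that the same polynomial gives an envelope basis at every nearby point of the model. This simplifies the proof in two ways. Firstly, no Jacobian rank has to be found and no manifold has to be constructed. Secondly, no likelihood equations are needed, since it is enough to compare the MLE with two other points of the model. Beyond linear algebra, we use only elementary calculus, compactness and the classical limit law for least squares.

Several ingredients are borrowed. The projection idea is Chernoff's, and the comparison of variances through projections is as in Cook et al. (2010). The Krylov description of envelopes is in Cook et al. (2007, 2013). Our formula for Kronecker factors is one step of the alternating scheme of Van Loan and Pitsianis (1993). Our contribution is to use these last two as inverses of the parameterization, which to our knowledge has not been done for this theorem.

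Section 2 describes the bilinear model and its likelihood. Section 3 recalls envelopes, and Section 4 describes the envelope model and its inverse. Section 5 states the asymptotic results. All proofs are in the supplement that follows.

## 2 Matrix-variate regression

### 2.1 Model formulation

Let $Y_i\in\mathbb R^{r\times m}$ be responses and let $X_i\in\mathbb R^{p_1\times p_2}$ be centered, non-stochastic predictors, $i=1,\dots,n$. With $x_i=\mathrm{vec}(X_i)$, the vector model is

$$\mathrm{vec}(Y_i)=\mu+\nu x_i+e_i, \tag{2.1}$$

where the $e_i$ are independent and identically distributed with mean zero and covariance $\Sigma>0$. The bilinear model requires in addition that

$$\nu=\beta_2\otimes\beta_1,\qquad \Sigma=\Sigma_2\otimes\Sigma_1, \tag{2.2}$$

with $\beta_1\in\mathbb R^{r\times p_1}$, $\beta_2\in\mathbb R^{m\times p_2}$, and positive definite $\Sigma_1\in\mathbb R^{r\times r}$, $\Sigma_2\in\mathbb R^{m\times m}$.

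We identify a list of matrices with a vector by stacking them, using vech for symmetric matrices and vec for the others. Put $\gamma=(\nu,\Sigma)$ and $\theta=(\beta_1,\beta_2,\Sigma_1,\Sigma_2)$. Write (2.2) as $\gamma=h(\theta)$, and let $H$ be the Jacobian of $h$ at $\theta$. Unprimed parameters are true values and primed ones are candidate values. Let $\mathcal M_s=\{(\nu',\Sigma'):\Sigma'>0\}$, and let $\mathcal M_m\subseteq\mathcal M_s$ be the range of $h$.

The dimensions are fixed, and throughout we assume

$$S_X=n^{-1}\sum_{i=1}^n x_ix_i^T\to\Sigma_X>0,\qquad \nu\neq0 .$$

Both conditions are implicit in Ding and Cook (2016). The first says that the limiting Fisher information of (2.1) exists and is nonsingular. The second makes $\beta_1$ and $\beta_2$ unique up to scale. We normalize so that $\|\beta_2\|_F=\|\Sigma_2\|_F=1$.

The first lemma, proved in Supplement Section A, recovers the factors from their products.

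**Lemma 1.** *Under (2.2), there is a smooth map $\psi_m$ on a neighborhood of $\gamma$ in $\mathcal M_s$, with $\psi_m(\gamma)=\theta$ and the following property. If $h(\theta')$ is in this neighborhood, then*
$$\psi_m(h(\theta'))=(\beta_1'/c,\ c\beta_2',\ \Sigma_1'/d,\ d\Sigma_2')$$
*for some $c\ne0$ and $d>0$ with $\|c\beta_2'\|_F=\|d\Sigma_2'\|_F=1$.*

### 2.2 Model estimation

Let $\ell$ be the normal log-likelihood of (2.1), maximized over $\mu$. Its maximizer over $\mathcal M_s$ is $\hat\gamma_s=(\hat\nu,S)$, where $\hat\nu$ is the least squares estimator and $S$ is the residual covariance matrix with divisor $n$. The MLE $\hat\gamma_m$ is any measurable choice of global maximizer over $\mathcal M_m$.

The limiting Fisher information $J$ for $\gamma$ defines the norm used below. For $v=(A,B)$ with $B$ symmetric,

$$\|v\|^2=v^TJv=\mathrm{tr}(\Sigma^{-1}A\Sigma_XA^T)+\tfrac12\mathrm{tr}(\Sigma^{-1}B\Sigma^{-1}B). \tag{2.3}$$

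With normal errors, $\mathrm{vec}(\hat\nu)\sim N(\mathrm{vec}(\nu),n^{-1}S_X^{-1}\otimes\Sigma)$, and $nS$ is an independent Wishart matrix with scale $\Sigma$ and $n-p_1p_2-1$ degrees of freedom (Anderson, 2003, Chapter 8). The central limit theorem then gives the classical limit

$$\sqrt n(\hat\gamma_s-\gamma)\xrightarrow{d}N(0,J^{-1}). \tag{2.4}$$

Maximizing $\ell$ is the same as minimizing $F_n(\gamma')=2\{\ell(\hat\gamma_s)-\ell(\gamma')\}/n$. The least squares decomposition of the residuals gives

$$F_n(\gamma')=\mathrm{tr}\{\Sigma'^{-1}(\nu'-\hat\nu)S_X(\nu'-\hat\nu)^T\}+\sum_{k=1}^{rm}(\lambda_k-1-\log\lambda_k), \tag{2.5}$$

where the $\lambda_k$ are the eigenvalues of $\Sigma'^{-1}S$. The responses enter (2.5) only through $\hat\gamma_s$, so we may study $F_n$ with $\hat\gamma_s$ treated as a deterministic variable. The next lemma, proved in Supplement Section B, says that $F_n$ behaves like a squared distance.

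**Lemma 2.** *Consider any sequence along which $n\to\infty$ and $\hat\gamma_s\to\gamma$, and let $\gamma'\in\mathcal M_s$ vary along it.*

*(a) If $F_n(\gamma')\to0$, then $\gamma'\to\gamma$.*

*(b) If $\gamma'\to\gamma$, then $F_n(\gamma')=\{1+o(1)\}\|\gamma'-\hat\gamma_s\|^2$.*

## 3 Review of envelopes

Write $\dagger$ for the Moore–Penrose inverse, $P_B=B(B^TB)^\dagger B^T$ for the Euclidean projection onto $\mathrm{span}(B)$, and $Q_B=I-P_B$. The subspace $\mathrm{span}(B)$ *reduces* a symmetric $k\times k$ matrix $\Delta$ if $\Delta=P_B\Delta P_B+Q_B\Delta Q_B$. By symmetry, this holds exactly when $\Delta$ maps the subspace into itself.

The envelope $\mathcal E_\Delta(b)$ of a matrix $b$ is the smallest subspace that reduces $\Delta$ and contains $\mathrm{span}(b)$ (Cook et al., 2010). It equals the Krylov subspace

$$\mathcal E_\Delta(b)=\mathrm{span}(b,\Delta b,\dots,\Delta^{k-1}b). \tag{3.1}$$

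Indeed, the right side lies in every invariant subspace containing $\mathrm{span}(b)$, and it is itself invariant by the Cayley–Hamilton theorem.

## 4 Envelope models for matrix-variate regressions

### 4.1 Envelope formulation

In the envelope model, (2.2) holds and the dimensions $u_j=\dim\mathcal E_{\Sigma_j}(\beta_j)$, $j=1,2$, are known. The envelope MLE $\hat\gamma_e$ maximizes $\ell$ over the set $\mathcal M_e$ of all $h(\theta')$ for which

$$\text{some $u_j$-dimensional subspace reduces }\Sigma_j'\text{ and contains }\mathrm{span}(\beta_j'),\quad j=1,2. \tag{4.1}$$

Let $L$ and $R$ be orthonormal bases of the two true envelopes, completed to orthogonal matrices $(L,L_0)$ and $(R,R_0)$. Then

$$\begin{aligned}\beta_1&=L\eta_1,&\quad \Sigma_1&=L\Omega_1L^T+L_0\Omega_{10}L_0^T,\\ \beta_2&=R\eta_2,&\quad \Sigma_2&=R\Omega_2R^T+R_0\Omega_{20}R_0^T,\end{aligned} \tag{4.2}$$

with positive definite $\Omega_j$ and $\Omega_{j0}$. Following Ding and Cook, write (4.2) as $\theta=g(\zeta)$, where $\zeta=(\eta_1,L,\eta_2,R,\Omega_1,\Omega_{10},\Omega_2,\Omega_{20})$, and let $G_1$ be the Jacobian of $g$ at $\zeta$.

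The complements are not coordinates of $\zeta$, so we must say how they move. For $\zeta'$ near $\zeta$, we let $L'$ and $R'$ vary freely and set

$$L_0'=Q_{L'}L_0,\qquad R_0'=Q_{R'}R_0.$$

This gives $dL_0=-L(dL)^TL_0$, and hence the usual envelope gradient of Cook et al. (2010). The matrices $(L',L_0')$ and $(R',R_0')$ remain nonsingular, and each consists of two mutually orthogonal blocks. Thus $g$ is smooth on a Euclidean neighborhood of $\zeta$, and its values there satisfy (4.1).

### 4.2 Recovery of the envelope parameters

The next lemma supplies the converse. It is proved in Supplement Section C.

**Lemma 3.** *Under the envelope model, there is a smooth map $\kappa$ on a Euclidean neighborhood of $\theta$, with $\kappa(\theta)=\zeta$, such that $g(\kappa(\theta'))=\theta'$ for every $\theta'$ in this neighborhood that satisfies (4.1).*

## 5 Theoretical properties

For a matrix $D$, let $V_D=D(D^TJD)^\dagger D^T$. Since

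$$J^{1/2}V_DJ^{1/2}=P_{J^{1/2}D}, \tag{5.1}$$

the matrix $V_DJ$ is the orthogonal projection onto $\mathrm{span}(D)$ for the norm (2.3). The following theorem consists of Propositions 1 and 2 of Ding and Cook (2016), who write $\phi(\hat\zeta)$ for $\hat\gamma_e$.

**Theorem 1.** *Suppose that the errors are normal. Under (2.2),*
$$\sqrt n(\hat\gamma_m-\gamma)\xrightarrow{d}N(0,V_H),\qquad V_H=H(H^TJH)^\dagger H^T\le J^{-1}.$$
*Under the envelope model,*
$$\sqrt n(\hat\gamma_e-\gamma)\xrightarrow{d}N(0,V_{HG_1}),\qquad V_{HG_1}=HG_1(G_1^TH^TJHG_1)^\dagger G_1^TH^T\le V_H.$$

The $\beta_j$ need not have full rank, and the eigenvalues of the $\Sigma_j$ need not be distinct. The standing condition $\nu\ne0$ cannot be dropped in general. If $\beta_1=0$ and $mp_2>1$, then $\mathrm{span}(V_H)=\mathrm{span}(H)$ changes with $\beta_2$, while the distribution of the data does not.

We deduce Theorem 1 from an expansion that does not require normality. Both are proved in Supplement Section D.

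**Proposition 1.** *Let $(\hat\gamma,D)$ be $(\hat\gamma_m,H)$ under (2.2), or $(\hat\gamma_e,HG_1)$ under the envelope model. If $\hat\gamma_s-\gamma=O_p(n^{-1/2})$, then $\hat\gamma$ exists with probability tending to one, and*
$$\hat\gamma-\gamma=V_DJ(\hat\gamma_s-\gamma)+o_p(n^{-1/2}).$$

We next turn to the individual factors and to non-normal errors. Suppose that the $(1,1)$ entry of $\beta_2$ is positive. Let $\hat\theta_m$ and $\hat\theta_e$ be the factors of $\hat\gamma_m$ and $\hat\gamma_e$, with the same norm and sign conventions as $\theta$. Suppose also that $\sqrt n(\hat\gamma_s-\gamma)\xrightarrow{d}N(0,\Gamma)$. This holds for normal errors by (2.4). By the Lindeberg theorem, it also holds when the errors have finite fourth moments and $\max_i x_i^Tx_i/n\to0$. Let $K$ be the Jacobian at $\theta$ of the normalization map $\psi_m\circ h$, and put

$$J_1=H^TJH,\qquad \Phi=H^TJ\Gamma JH,\qquad W_G=G(G^TJ_1G)^\dagger G^T.$$

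**Proposition 2.** *Let $(\hat\theta,G)$ be $(\hat\theta_m,I)$ under (2.2), or $(\hat\theta_e,G_1)$ under the envelope model. Under the conditions just stated,*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,KW_G\Phi W_GK^T).$$
*The limiting covariance of $\hat\theta_e$ is at most that of $\hat\theta_m$ if $\mathrm{span}(J_1^{1/2}G_1)$ reduces $(J_1^\dagger)^{1/2}\Phi(J_1^\dagger)^{1/2}$. With normal errors this condition always holds, and the covariance equals $KW_GK^T$.*

The proof is in Supplement Section E. These conclusions correspond to Propositions 3–6 of Ding and Cook. We have defined $K$, $J_1$ and $\Phi$ directly and have not compared them with the expressions in those authors' supplement. Our $J_1$ is singular along the two rescaling directions, which is why $J_1^\dagger$ appears where they write $J_1^{-1}$.

# SUPPLEMENTARY MATERIALS

## A Proof of Lemma 1

Let $A=A_2\otimes A_1$ stand for either $\nu$ or $\Sigma$. Partition a matrix $A'$ near $A$ into blocks $A'_{kl}$ of the size of $A_1$, and define

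$$U=\big(\mathrm{tr}(A_1^TA'_{kl})\big)_{k,l},\qquad \tilde A_2=U/\|U\|_F,\qquad \tilde A_1=\sum_{k,l}(\tilde A_2)_{kl}A'_{kl}.$$

At $A'=A$ we have $U=\|A_1\|_F^2A_2\neq0$. The formulas are therefore smooth near $A$, and they return $(A_1,A_2)$ at $A$.

If $A'=A_2'\otimes A_1'$, then $A'_{kl}=(A_2')_{kl}A_1'$. Hence $\tilde A_2=cA_2'$ for some $c$ with $c^2\|A_2'\|_F^2=1$, and $\tilde A_1=c\|A_2'\|_F^2A_1'=A_1'/c$.

In the covariance case, both outputs are symmetric because $A'_{lk}=A_{kl}'^T$. They are positive definite by continuity, which forces $c>0$. Applying the formulas to $\nu'$ and to $\Sigma'$ defines $\psi_m$. ∎

## B Proof of Lemma 2

The function $f(\lambda)=\lambda-1-\log\lambda$ decreases strictly on $(0,1]$, vanishes at $1$, and increases strictly on $[1,\infty)$. In particular, every term of (2.5) is nonnegative.

(a) If $F_n(\gamma')\to0$, then every $\lambda_k\to1$. Thus $S^{1/2}\Sigma'^{-1}S^{1/2}\to I$, and so $\Sigma'\to\Sigma$. Since $S_X\to\Sigma_X>0$, the first term of (2.5) then forces $\nu'-\hat\nu\to0$.

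(b) Here every $\lambda_k\to1$, so

$$\sum_kf(\lambda_k)=\{1+o(1)\}\tfrac12\sum_k(\lambda_k-1)^2=\{1+o(1)\}\tfrac12\mathrm{tr}\big[\{\Sigma'^{-1}(\Sigma'-S)\}^2\big].$$

Up to a factor $1+o(1)$, $F_n(\gamma')$ is therefore the quadratic form (2.3) at $v=\gamma'-\hat\gamma_s$, with $(\Sigma',S_X)$ in place of $(\Sigma,\Sigma_X)$. The matrix of this form tends to $J>0$, which gives (b). ∎

## C Proof of Lemma 3

We treat $(\beta_1,\Sigma_1)$, the argument for $(\beta_2,\Sigma_2)$ being the same. By (3.1), there are matrices $C_k\in\mathbb R^{p_1\times u_1}$ with $L=\sum_{k=0}^{r-1}\Sigma_1^k\beta_1C_k$. Keep the $C_k$ fixed. For $\theta'$ near $\theta$, define the components of $\kappa(\theta')$ by

$$L'=\sum_{k=0}^{r-1}\Sigma_1'^k\beta_1'C_k,\qquad \eta_1'=L'^\dagger\beta_1',\qquad \Omega_1'=L'^\dagger\Sigma_1'(L'^\dagger)^T,\qquad \Omega_{10}'=L_0'^\dagger\Sigma_1'(L_0'^\dagger)^T,$$

where $L_0'=Q_{L'}L_0$. At $\theta$ these are the true values. Near $\theta$ the matrix $(L',L_0')$ is nonsingular, so the formulas are smooth and $P_{L_0'}=Q_{L'}$. Substituting them into (4.2) gives the pair

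$$\big(P_{L'}\beta_1',\ \ P_{L'}\Sigma_1'P_{L'}+Q_{L'}\Sigma_1'Q_{L'}\big). \tag{C.1}$$

Now suppose that a $u_1$-dimensional subspace reduces $\Sigma_1'$ and contains $\mathrm{span}(\beta_1')$. It contains the columns of every $\Sigma_1'^k\beta_1'$, and hence the $u_1$ independent columns of $L'$. It therefore equals $\mathrm{span}(L')$, and (C.1) equals $(\beta_1',\Sigma_1')$. ∎

## D Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $(\mathcal M,q,\xi,\psi)$ be $(\mathcal M_m,h,\theta,\psi_m)$ for the bilinear model and $(\mathcal M_e,h\circ g,\zeta,\kappa\circ\psi_m)$ for the envelope model. In both cases $q$ maps a neighborhood of $\xi$ smoothly into $\mathcal M$, with value $\gamma$ and Jacobian $D$ at $\xi$, and $\psi(\gamma)=\xi$.

The rescaling in Lemma 1 changes neither $h(\theta')$ nor condition (4.1). Lemmas 1 and 3 thus show that, for a small closed ball $\mathcal U\subset\mathcal M_s$ centered at $\gamma$,

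$$\mathcal M\cap\mathcal U=\{\gamma'\in\mathcal U:\ q(\psi(\gamma'))=\gamma'\}. \tag{D.1}$$

In particular, $\mathcal M\cap\mathcal U$ is compact.

Put $z=\hat\gamma_s-\gamma$. We first work along an arbitrary deterministic sequence with $n\to\infty$ and $z\to0$. Lemma 2(b) gives $F_n(\gamma)\to0$, so by Lemma 2(a) we eventually have $F_n>F_n(\gamma)$ everywhere outside $\mathcal U$. Hence $F_n$ attains its minimum over $\mathcal M$. Every minimizer $\hat\gamma$ satisfies $F_n(\hat\gamma)\le F_n(\gamma)$, so $w=\hat\gamma-\gamma\to0$. By Lemma 2(b) and minimality,

$$\|w-z\|^2\le\{1+o(1)\}\|\gamma'-\hat\gamma_s\|^2\quad\text{whenever }\gamma'\in\mathcal M\text{ and }\gamma'\to\gamma. \tag{D.2}$$

Let $\Pi=V_DJ$ and $\Pi^\perp=I-\Pi$. We apply (D.2) at two points.

First take $\gamma'=\gamma$, which gives $w=O(\|z\|)$. Let $\dot\psi$ be the Jacobian of $\psi$ at $\gamma$. By (D.1) and the chain rule,

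$$w=q(\psi(\hat\gamma))-q(\psi(\gamma))=D\dot\psi w+o(\|w\|).$$

Since $\Pi^\perp D=0$, it follows that

$$\Pi^\perp w=o(\|z\|). \tag{D.3}$$

Next take $\gamma'=q\big(\xi+(D^TJD)^\dagger D^TJz\big)=\gamma+\Pi z+o(\|z\|)$. This gives

$$\|w-z\|^2\le\|\Pi^\perp z\|^2+o(\|z\|^2).$$

On the other hand, the theorem of Pythagoras and (D.3) give

$$\|w-z\|^2=\|\Pi w-\Pi z\|^2+\|\Pi^\perp z\|^2+o(\|z\|^2).$$

Hence $\Pi w-\Pi z=o(\|z\|)$. Adding (D.3), we obtain $w=\Pi z+o(\|z\|)$.

The sequence and the minimizers were arbitrary. So for each $\epsilon>0$ there are $\delta>0$ and $n_0$ such that, whenever $n\ge n_0$ and $\|z\|\le\delta$, minimizers exist and all of them satisfy $\|w-\Pi z\|\le\epsilon\|z\|$. Since the random vector $z$ is $O_p(n^{-1/2})$, the proposition follows. ∎

**Proof of Theorem 1.** By (2.4) and Proposition 1, $\sqrt n(\hat\gamma-\gamma)$ has a centered normal limit with covariance $V_DJV_D$. This equals $V_D$ by (5.1). Since $\mathrm{span}(J^{1/2}HG_1)\subseteq\mathrm{span}(J^{1/2}H)$, we have

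$$P_{J^{1/2}HG_1}\le P_{J^{1/2}H}\le I.$$

Multiplying on both sides by $J^{-1/2}$ gives $V_{HG_1}\le V_H\le J^{-1}$. ∎

## E Proof of Proposition 2

By Lemma 1, consistency and the sign convention, $\hat\theta=\psi_m(\hat\gamma)$ with probability tending to one. Let $\dot\psi_m$ be the Jacobian of $\psi_m$ at $\gamma$. Then $K=\dot\psi_mH$ and $V_{HG}=HW_GH^T$, so Proposition 1 gives

$$\hat\theta-\theta=KW_GH^TJ(\hat\gamma_s-\gamma)+o_p(n^{-1/2}).$$

This proves the limit law.

For the comparison, put $T=J_1^{1/2}$ and $\Lambda=T^\dagger\Phi T^\dagger\ge0$. The matrices $T$ and $H$ have the same kernel, so $H=HT^\dagger T$. Consequently $K=KT^\dagger T$ and $\Phi=T\Lambda T$. Since also $TW_GT=P_{TG}$, the limiting covariance is

$$KT^\dagger\,P_{TG}\Lambda P_{TG}\,T^\dagger K^T.$$

For $G=I$ the middle factor is $P_T\Lambda P_T=\Lambda$. If $\mathrm{span}(TG_1)$ reduces $\Lambda$, then

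$$\Lambda-P_{TG_1}\Lambda P_{TG_1}=Q_{TG_1}\Lambda Q_{TG_1}\ge0,$$

which gives the ordering. With normal errors, $\Phi=J_1$ and $W_GJ_1W_G=W_G$. Moreover $\Lambda=P_T$, which is reduced by every subspace of $\mathrm{span}(T)$. ∎
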